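# Threats and Bribes in Corruption-Robust Multi-Armed Bandit Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corruption-robust pay-per-click auctions are analyzed with an adaptive adversary and truthful bids. We show that these two assumptions conflict, because an adversary who reacts to bids can make misreporting profitable. With a budget of one corrupted round, almost never spent, it removes nearly all the revenue of the mechanism of Abernethy et al. (2020). We then determine the optimal regret when agents best-respond to the adversary. Suppose that a fixed number of agents bid once for $T$ rounds and that the uncorrupted regret is $R\ge T^{2/3}$. The best regret at corruption level $C$ is $\widetilde\Theta(\min\{T,R+\sqrt{CT}+T(C/R)^{3/2}\})$ if the ad slot may be left empty, and $\widetilde\Theta(\min\{T,R+T\sqrt{C/R}\})$ if it may not. The upper bounds do not require knowing $C$, and the lower bounds hold for every truthful mechanism.

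## 1. Introduction

A platform that sells an ad slot by the click faces a multi-armed bandit (MAB) problem. It must display ads to learn their click-through-rates, and it must rely on bids to learn what a click is worth. Both sources of information can be manipulated. Truthful MAB mechanisms protect the bids (Devanur & Kakade, 2009; Babaioff et al., 2014), and corruption-robust algorithms protect the click statistics (Lykouris et al., 2018).

Abernethy et al. (2020) sought both protections at once. Their adversary watches the auction and corrupts the clicks and incomes of up to $C$ rounds. Under truthful bids, their mechanism MuLES has welfare and revenue regret $\widetilde O(KT^{2/3}+\sqrt{CT})$ with $K$ agents. Truthful bidding is justified by the fact that the mechanism never uses a bid in a later round.

The adversary, however, can use a bid in a later round. The runner-up is especially easy to influence: her bid sets the price, yet she has almost nothing to lose by lowering it. Exploration gives her a few valuable impressions, and a rival can threaten to send bots to them. A successful threat is never carried out, so robust estimation cannot detect it. This raises the following question:

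*What regret can a MAB mechanism guarantee when the agents best-respond to the adversary?*

**Our results.** We first show that one threatened corruption gives MuLES linear revenue regret (Proposition 1). Exact truthfulness cannot be restored: with one-time bids, no mechanism with uncorrupted regret at most $T/8$ stays truthful against a reactive adversary with $C=1$ (Theorem 6).

We therefore study the larger of the welfare and revenue regrets in equilibrium. The table gives the answer for fixed $K$ and $C\ge1$, up to logarithmic factors and with every entry capped at $T$.

| Auction format | Optimal regret, given uncorrupted regret $R$ | Optimal regret when $C$ is known |
|---|---|---|
| One bid, slot may be empty | $R+\sqrt{CT}+T(C/R)^{3/2}$ | $\sqrt{CT}$, for $C\ge T^{1/3}$ |
| One bid, slot always filled | $R+T\sqrt{C/R}$ | $C^{1/3}T^{2/3}$ |
| A bid per round, affecting only that round | $R+T\sqrt{C/R}$ | $C^{1/3}T^{2/3}$ |

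The middle column is a lower bound for every truthful mechanism of the given format (Theorems 7 and 8). For each $R\ge T^{2/3}$, one mechanism attains it for all $C$ simultaneously (Theorems 4, 5 and 8). The last column follows by optimizing $R$.

Two consequences stand out. First, Abernethy et al. aim for regret that is sublinear for every $C=o(T)$, and this is impossible in equilibrium: a budget comparable to the mechanism's own uncorrupted regret causes linear regret. Second, leaving some impressions unsold improves the optimal rate polynomially.

**Our techniques.** The adversary corrupts a round before it knows which ad is shown. Its influence on an agent is therefore about $C$ times her largest display probability, even after accounting for its effect on the estimates. We make the cost of a lie scale with that same probability by giving one random agent a heavy-tailed boost in each auction. We also leave most early slots empty, since in those rounds the adversary can make any agent look like the winner.

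The lower bounds reverse these two ideas. A loser's expected number of clicks lies between a constant and $T$, so somewhere it grows slowly with her bid, and there a threat succeeds. Moreover, someone must be shown in the early rounds, and the adversary can arrange for it to be the runner-up and bribe her there.

**Related work.** Under truthful bids, Xu et al. (2023) improve the welfare regret of Abernethy et al. to $\widetilde O(K^{1/3}T^{2/3}+C)$. Babaioff et al. (2015) obtain $\widetilde O(\sqrt{KT})$ welfare regret for stochastic clicks from a monotone allocation rule. Hu and Simchi-Levi (2026) give a monotone rule with this rate for any click table fixed in advance. The incentive arguments in these works treat clicks as unaffected by bids. Policy regret (Arora et al., 2012) addresses the analogous gap for a single learner.

Outside of learning, it is well known that third parties can disturb dominant strategies. Schummer (2000) and Eső and Schummer (2004) study bribes, and Monderer and Tennenholtz (2004) show that promises can steer play without being paid. Fiat et al. (2013) resist spiteful bidders by mixing VCG with a strongly truthful mechanism, and they also define a relative form of strong truthfulness. Our upper bounds in the last two rows apply their idea once the adversary's influence has been bounded. The first row needs more, because that influence depends on the allocation.

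Our boost produces the inverse-gap probabilities of Abe and Long (1999) and Foster and Rakhlin (2020), which we use for incentives rather than exploration. Finally, Wilbur and Zhu (2009) observe that fraud on a known $\epsilon$ fraction of clicks lowers bids by an $\epsilon$ fraction. Theorem 6 shows that threatening the same fraud can lower a bid by about $\sqrt\epsilon$.

## 2. Model

**Pay-per-click setting.** There are $T$ rounds and $K\ge2$ agents. In round $t$, agent $j$ has a Bernoulli click $c_j^t$ with mean $\rho_j$ and an income $v_j^t\in[0,1]$ with mean $\mu_j$. All of these are independent. We write $y_j=\rho_j\mu_j$ and, in the analysis, order the agents so that $y_1\ge y_2\ge\cdots$.

Each agent submits one bid $b_j\in[0,1]$ at the start, as in Babaioff et al. (2014). Section 5 treats per-round bids. In round $t$ the principal draws an agent $a^t$ and a price per click $p^t\in[0,b_{a^t}]$, and it observes only that agent's click. It may also leave the slot empty, in which case $a^t=\emptyset$ and $y_\emptyset=\rho_\emptyset=0$. The utility of agent $j$ is
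$$U_j=\mathbb E\sum_t \mathbf 1\{a^t=j\}\,c_j^t(v_j^t-p^t).$$

**Reactive corruptions.** An adversary with budget $C$ is a randomized policy that overwrites clicks and incomes in at most $C$ rounds of every run. It sees the history and the principal's current distribution, but not the current draw. This is the adversary of Abernethy et al. (2020), with the bids counted as part of the history.

**Regret.** With smax denoting the second largest value, the benchmarks are $\max_j y_j=y_1$ and $\operatorname{smax}_jy_j=y_2$, and
$$\mathrm{WelReg}=Ty_1-\mathbb E\sum_t y_{a^t},\qquad \mathrm{RevReg}=Ty_2-\mathbb E\sum_t p^t\rho_{a^t}.$$

**Truthfulness and equilibrium.** Fix an agent and the other bids. Let $X(b)$ and $P(b)$ be her expected clicks and payment when she bids $b$.

**Definition 1 (Truthful mechanism).** *A mechanism is truthful if, for every fixed table of clicks, every agent, all other bids and every $z\in[0,1]$, the bid $b=z$ maximizes $zX(b)-P(b)$.*

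The same then holds for any random click table whose law does not depend on her bid. By Myerson (1981), $X$ is nondecreasing and
$$u(z):=\max_b\{zX(b)-P(b)\}=zX(z)-P(z)=\int_0^zX(r)\,dr.\tag{1}$$

**Definition 2 (Equilibrium regret).** *Given an instance and an adversary, an equilibrium is a pure Nash equilibrium in which every agent who misreports would be strictly worse off bidding her value. $\mathrm{Reg}(C)$ is the supremum of $\max\{\mathrm{WelReg},\mathrm{RevReg}\}$ over instances, adversaries with budget $C$, and equilibria.*

Ties are broken in favor of honesty, so our lower bounds cannot exploit the usual bad equilibria of second-price auctions. For a truthful mechanism, $\mathrm{Reg}(0)$ is the ordinary regret under truthful bids.

Our upper bounds need less than equilibrium. Call sets $S_1,\dots,S_K\subseteq[0,1]$ *justified* if each $b_j\in S_j$ does at least as well as $\mu_j$ against some $b_{-j}\in S_{-j}$ and some adversary with budget $C$. A bid profile is *plausible* if it lies in a product of justified sets. Truthful bids and equilibria are plausible, and so are the bids in a mixed Nash equilibrium, almost surely. The agents may even be mistaken about the adversary's policy.

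**Why truthfulness is not enough.** The following attack takes place in the per-round format of MuLES, and the adversary only looks at past prices. The proof is in Appendix A.

**Proposition 1.** *For large $T$, there are a two-agent instance with revenue benchmark $T/2$ and an adversary with budget $1$ for which the following holds under MuLES. Truthful bidding is optimal for agent 1 against every bid sequence of agent 2, and every best response of agent 2 to it yields expected revenue at most $\sqrt T+2$.*

## 3. A mechanism that resists threats and bribes

**Description of the mechanism.** Let $L=50\ln T$ and choose an integer $R$ with $KL^{1/3}T^{2/3}\le R\le T/4$. Set
$$\lambda=R/T,\qquad q=\lambda/K,\qquad \sigma_t=\sqrt{L/(qt)}.$$
The mechanism explores at rate $\lambda$ throughout and holds no auctions during a *quiet phase* of $n$ rounds. With $n=0$ it always fills the slot.

**Algorithm 1 (Randomly boosted auction).** Parameters: $R$ and $n\in\{0,R\}$. In round $t$:

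1. With probability $\lambda$, *explore*: show a uniformly random agent at price $0$.
2. Otherwise, if $t\le n$, leave the slot empty.
3. Otherwise, run an *auction*:
   - Set $w_j^t=\min\big\{1,\ \sigma_t+\frac1{qt}\sum_{\tau<t}\mathbf 1\{\text{round }\tau\text{ explored }j\}\,c_j^\tau\big\}$.
   - Draw $J$ uniformly from $[K]$ and, independently, $Z\ge0$ with $\Pr[Z>z]=\lambda/(\lambda+z)$. Let $Z_j=Z\cdot\mathbf 1\{j=J\}$.
   - Show an agent $j$ maximizing $w_j^tb_j+Z_j$, at the price
$$\theta_j=\frac{\big(\max_{i\ne j}(w_i^tb_i+Z_i)-Z_j\big)_+}{w_j^t}.$$

**Lemma 2.** *Algorithm 1 is truthful.*

*Proof.* Fix the clicks and the mechanism's coins. Then the weights do not depend on the bids. In each auction, agent $j$ wins if $b_j>\theta_j$, loses if $b_j<\theta_j$, and pays $\theta_j$ per click when she wins. Since $\theta_j$ does not depend on $b_j$, bidding her value is optimal. □

**Deterring misreports.** For the rest of this section we assume that
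$$C\ge1\qquad\text{and}\qquad\kappa:=8K\sqrt{LC/R}\le\tfrac18.$$
For fixed $K$ and larger $C$, the rates in the table are linear up to logarithmic factors, so nothing is lost. Let $e_t=3\sigma_t+2KC/t$, which bounds the estimation error in round $t$.

**Lemma 3.** *Suppose that $b_j$ does at least as well as $\mu_j$ against $b_{-j}$ and some adversary with budget $C$. Let $d=\rho_j|b_j-\mu_j|$ and $g=\max_{i\ne j}\rho_ib_i-y_j$. Then:*

*(a) $d\le\max\{9\lambda,\kappa|g|\}$.*

*(b) If $n=R$ and $g\ge8e_R$, then $d\le\max\{9\lambda,\kappa\sqrt{2q}\}$.*

*Proof sketch.* Ignore $K$ and logarithms. The boost makes the lie cost about $Rd^2/(|g|+d)^2$. If the agent's display probability never exceeds $x$, the adversary can repay about $Cx$. Taking $x=1$ gives (a). After a quiet phase, a clear loser has $x\approx q/g$, which gives (b). The complete proof is in Appendix B.2. □

**Welfare guarantee.** By part (a), a large misreport is only a small fraction of the agent's distance from a tie. It therefore cannot reverse the order of two well-separated agents.

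**Theorem 4.** *For either choice of $n$, every plausible bid profile and every adversary with budget $C$, Algorithm 1 has $\mathrm{WelReg}=O(R\log T)$.*

**Revenue guarantee.** Revenue depends on the size of the runner-up's bid as well as its rank. This is where the quiet phase helps.

**Theorem 5.** *For every plausible bid profile and every adversary with budget $C$, Algorithm 1 has*
$$\mathrm{RevReg}\le\begin{cases}\widetilde O\big(R+\sqrt{KCT}+K^2T(C/R)^{3/2}\big)&\text{if }n=R,\\[2pt] \widetilde O\big(R+KT\sqrt{C/R}\big)&\text{if }n=0.\end{cases}$$

Here $\widetilde O$ hides only powers of $\log T$. In particular, the click-through-rates may be arbitrarily small. Both theorems are proved in Appendix B.3.

## 4. Lower bounds for all truthful mechanisms

From now on $K$ is fixed, $1\le C\le T$, and $R_0=\mathrm{Reg}(0)$. Define
$$\Phi(W)=\int_0^1\min\{T,W/r\}\,dr.$$
Then $\Phi(W)\le1+W\ln T$, and $\Phi(W)=o(T)$ whenever $W=o(T)$.

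**Threats.** The first adversary only threatens to replace buyers with bots that click as usual but never buy.

**Theorem 6.** *For every truthful mechanism with $R_0\le T/8$, there are an instance, an adversary with budget $C$ and an equilibrium in which the runner-up's unique best response is to underbid, no round is corrupted, and*
$$\mathrm{RevReg}\ge\frac1{16}\sqrt{\frac{CT}{\ln(2T)}}-\Phi(R_0).$$

**Bribes.** The second adversary makes all click-through-rates look equal in the early rounds. It uses the runner-up's early impressions to pay her for a lower bid.

**Theorem 7.** *Every truthful mechanism satisfies*
$$\mathrm{Reg}(C)=\widetilde\Omega\big(\min\{T,\ R_0+\sqrt{CT}+T(C/R_0)^{3/2}\}\big).$$
*If it always fills the slot, then $\mathrm{Reg}(C)=\widetilde\Omega(\min\{T,R_0+T\sqrt{C/R_0}\})$. In either case, if $R_0=o(T)$ then $\mathrm{Reg}(\lceil8R_0\rceil+1)=\Omega(T)$.*

*Proof sketch.* The mechanism must fill half of its first $O(R_0)$ slots, and during that time the adversary can hide a gap of $g\approx C/R_0$. This lets it pay a runner-up at that gap an amount $\Omega(C)$. A loser's total utility is $\widetilde O(R_0)$, so at some value, underbidding by $\delta$ costs her only $\widetilde O(R_0\delta^2/g^2)$. The bribe therefore buys $\delta\approx g\sqrt{C/R_0}$. If the slot is always filled, the adversary needs only the first $C$ rounds and can take $g$ constant. □

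The complete proofs are in Appendix C. They also handle mechanisms that detect the corruption and change their prices in response.

## 5. Extension when agents bid in every round

Now let each agent choose a sequence of bids in advance, with the bids of round $t$ revealed in that round. Call a mechanism *memoryless truthful* if, for every click table, the law of $(a^t,p^t)$ depends only on the bids of round $t$, and Definition 1 holds for each round separately. MuLES is of this kind. Definition 2 applies with bid sequences in place of bids.

Empty slots no longer help, because the runner-up can briefly outbid the winner to collect a bribe.

**Theorem 8.** *Every memoryless truthful mechanism has $\mathrm{Reg}(C)=\widetilde\Omega(\min\{T,R_0+T\sqrt{C/R_0}\})$. Algorithm 1, run with $n=0$ on the current bids, is memoryless truthful and has $\mathrm{Reg}(C)=\widetilde O(R+T\sqrt{C/R})$.*

The proof is in Appendix D.

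**Remark 1.** *The lower bounds in Theorems 6–8 use an adversary who sees the bids and follows a policy known to the runner-up. We do not determine the optimal regret when bids can be hidden, or for general dynamic mechanisms with adaptively chosen bids. The optimal dependence on $K$ and upper bounds for $R<T^{2/3}$ also remain open.*

## References

Abe, N. and Long, P. M. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

Abernethy, J., Kumar, B., Lykouris, T., and Xu, Y. Bridging truthfulness and corruption-robustness in multi-armed bandit mechanisms. In *ICML Workshop on Incentives in Machine Learning*, 2020.

Arora, R., Dekel, O., and Tewari, A. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*, 2012.

Babaioff, M., Sharma, Y., and Slivkins, A. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014.

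Babaioff, M., Kleinberg, R., and Slivkins, A. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 2015.

Devanur, N. R. and Kakade, S. M. The price of truthfulness for pay-per-click auctions. In *EC*, 2009.

Eső, P. and Schummer, J. Bribing and signaling in second price auctions. *Games and Economic Behavior*, 2004.

Fiat, A., Karlin, A. R., Koutsoupias, E., and Vidali, A. Approaching utopia: Strong truthfulness and externality-resistant mechanisms. In *ITCS*, 2013.

Foster, D. J. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

Hu, H. and Simchi-Levi, D. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.

Lykouris, T., Mirrokni, V., and Paes Leme, R. Stochastic bandits robust to adversarial corruptions. In *STOC*, 2018.

Monderer, D. and Tennenholtz, M. K-implementation. *Journal of Artificial Intelligence Research*, 2004.

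Myerson, R. B. Optimal auction design. *Mathematics of Operations Research*, 1981.

Schummer, J. Manipulation through bribes. *Journal of Economic Theory*, 2000.

Wilbur, K. C. and Zhu, Y. Click fraud. *Marketing Science*, 2009.

Xu, Y., Kumar, B., and Abernethy, J. On the robustness of epoch-greedy in multi-agent contextual bandit mechanisms. arXiv:2307.07675, 2023.

# Supplementary Material

## A. Omitted proof from Section 2

*Proof of Proposition 1.* MuLES explores for free, independently of the bids, and assigns each sample to a layer. In every round, each agent is explored in layer 1 with probability $\pi=\frac12T^{-1/3}\log T$. Rounds without exploration are weighted second-price auctions. An agent's weight is the minimum over layers of $\hat\rho+\sqrt{\log T/N}+7\log T/N$, where $N$ and $\hat\rho$ are her sample count and empirical mean in the layer.

Take $\rho=(1,1)$ and $\mu=(1,\frac12)$. If a positive price is charged in any round $\sqrt T<t<T$, the adversary erases agent 2's click in round $T$. This affects no weight and no outcome of agent 1, so truthful bidding remains optimal for her.

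All clicks before round $T$ equal $1$, so no layer is reset and $w_1\ge1$. By a Chernoff bound, except with probability $\eta=e^{-\Omega(T^{1/6})}$, both agents have at least $16\log T$ samples in layer 1 by round $\sqrt T$. From then on $w_2\le2$, so agent 2 faces a price of at least $\frac12$ and gains nothing from auctions.

Take any best response of agent 2, and let $\alpha$ be the probability that it triggers the corruption. Modify it to bid $0$ after round $\sqrt T$, so that it never does. The modification loses at most $T\eta$ in auctions and gains at least $\alpha\pi/2$ from exploration in round $T$. Hence $\alpha\le2T\eta/\pi\le1/T$ for large $T$. The expected revenue is at most $\sqrt T+1+\alpha T\le\sqrt T+2$. □

## B. Omitted proofs from Section 3

The assumptions on $R$ give $T\ge512$, $q\ge T^{-1/3}$ and $\sigma_t\le q\sqrt{T/t}$. Together with $\kappa\le\frac18$, they give
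$$e_t\le4\lambda\quad\text{for }t>T/2,\qquad\qquad\sum_te_t=O(R).\tag{2}$$

### B.1. Estimates and auctions

Let $\bar w^t$ be the weights computed from the uncorrupted clicks, and let $\xi_t=\|w^t-\bar w^t\|_\infty$.

**Lemma 9.** *For any bids and any adversary with budget $C$, we have $\mathbb E\xi_t\le KC/t$. With probability at least $1-2T^{-3}$, both $\bar w_j^t\ge\rho_j$ and $|w_j^t-\rho_j|\le e_t$ hold for all $j$ and $t$.*

*Proof.* We first show that $\bar w_j^t\in[\rho_j,\rho_j+2\sigma_t]$ with high probability. This is immediate if $\sigma_t>1$. Otherwise let $Y$ be the number of uncorrupted exploration clicks of $j$ before round $t$, and let $a=qt\sigma_t/2\ge1$. The variable $Y$ is binomial, with variance at most $qt$ and mean within $1$ of $qt\rho_j$. Lemma 14 gives
$$\Pr[|Y-\mathbb EY|\ge a]\le2e^{-3L/28}.$$
Outside this event, $|Y/(qt)-\rho_j|\le\sigma_t$. A union bound over $j$ and $t$ gives failure probability at most $T^{-3}$.

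Let $H$ count the corrupted exploration rounds, so that $\xi_t\le\min\{1,H/(qt)\}$. Each corruption is chosen before that round's exploration coin. Hence $\mathbb EH\le\lambda C$, which gives the first claim, and $\mathbb Ee^H\le(1+(e-1)\lambda)^C\le e^{2\lambda C}$. So $H\le2\lambda C+3\ln T$ except with probability $T^{-3}$. In that case
$$\xi_t\le2KC/t+\min\{1,\sigma_t^2\}\le2KC/t+\sigma_t.\qquad\square$$

**Lemma 10.** *Fix the weights $w$ of an auction and let $m=\max_{i\ne j}w_ib_i$.*

*(i) The law of $\theta_j$ dominates the density $w_jq/(\lambda+|w_jz-m|)^2$ on $z>0$.*

*(ii) If $w_jb_j<m$, then $j$ wins with probability at most $q/(m-w_jb_j)$.*

*(iii) The winner $a$ satisfies $w_ab_a\ge\max_iw_ib_i-\min\{Z,1\}$ and $w_a\theta_a\ge\operatorname{smax}_iw_ib_i-\min\{Z,1\}$.*

*Proof.* If $J=j$, then $w_j\theta_j=(m-Z)_+$. If $J$ is a fixed rival attaining $m$, then $w_j\theta_j=m+Z$. Each case has probability $1/K$ and $Z$ has density $\lambda/(\lambda+z)^2$, which gives (i). In (ii), winning requires $J=j$ and $Z\ge m-w_jb_j$. For (iii), boosts lie in $[0,Z]$, unboosted scores lie in $[0,1]$, and $\max_{i\ne a}w_ib_i\ge\operatorname{smax}_iw_ib_i$. □

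### B.2. Proof of Lemma 3

Fix $j$, $b_{-j}$ and the adversary. Couple the run in which $j$ bids $b_j$ with the run in which she bids $\mu_j$, using the same exploration coins and the same uncorrupted outcomes. Tildes mark the truthful run. The two runs share $\bar w^t$. Let $G$ be the event that the high-probability conclusion of Lemma 9 holds in both, so $\Pr[G]\ge1-4T^{-3}$.

On uncorrupted outcomes, truthful bidding in an auction with weights $w$ earns
$$V(w)=\rho_j\,\mathbb E(\mu_j-\theta_j)_+.$$
Bidding $b_j$ earns $V(w)-D(w)$, where
$$D(w)\ge\rho_j\,\mathbb E\big[|\mu_j-\theta_j|\cdot\mathbf 1\{\theta_j\text{ lies strictly between }b_j\text{ and }\mu_j\}\big].\tag{3}$$

The next lemma bounds the adversary's influence.

**Lemma 11.** *Let $x\in[q,1]$. Suppose that on $G$, for every $t>n$, agent $j$ wins the auction with probability at most $x$ under either run's weights and either bid. Then*
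$$U_j(b_j,b_{-j})-U_j(\mu_j,b_{-j})\le KLCx-(1-\lambda)\sum_{t>n}\mathbb ED(w^t).$$

*Proof.* In each run, evaluate her payoffs on the uncorrupted outcomes while keeping the actual allocations and prices. This changes a round's payoff by at most $1$, and only if the round is corrupted and she is shown. The corruption precedes the draw, and on $G$ she is shown with conditional probability at most $q+x\le2x$. So each run's utility changes by at most $2Cx+T\Pr[G^c]$.

After this replacement, the exploration payoffs of the two runs agree. The remaining difference is
$$(1-\lambda)\sum_{t>n}\mathbb E\big[V(w^t)-V(\tilde w^t)-D(w^t)\big].$$

Fix $t>n$ and let $\zeta=\xi_t+\tilde\xi_t$, so that $\|w^t-\tilde w^t\|_\infty\le\zeta$. We claim that $V(w^t)-V(\tilde w^t)\le4\zeta x$ on $G$.

If $\rho_j\le2\zeta$, then $V(w^t)\le\rho_jx\le2\zeta x$. Otherwise $\tilde w_j^t\ge\bar w_j^t-\zeta\ge\rho_j/2$. Use the same $J$ and $Z$ for both weight vectors. Only the event $\theta_j<\mu_j$ contributes to $V(w^t)$, and it has probability at most $x$. On that event $\theta_j\le1$, so
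$$\tilde w_j^t\tilde\theta_j\le w_j^t\theta_j+\zeta\le\tilde w_j^t\theta_j+2\zeta.$$
Thus $\rho_j(\tilde\theta_j-\theta_j)\le4\zeta$, which proves the claim.

By Lemma 9, $\mathbb E\zeta\le2KC/t$. All terms other than $D$ therefore total at most
$$4Cx+8KCx(1+\ln T)+3T\Pr[G^c]\le KLCx.\qquad\square$$

*Proof of Lemma 3.* Assume $d>9\lambda$, so that $\rho_j>9\lambda$. Consider a round $t>T/2$ on the event $G$. By (2), $w_j^t\ge\rho_j/2$, and every $z$ between $b_j$ and $\mu_j$ satisfies
$$\lambda+\big|w_j^tz-\max_{i\ne j}w_i^tb_i\big|\le9\lambda+|g|+d\le|g|+2d.$$
Lemma 10(i) and (3) give
$$D(w^t)\ge\frac{\rho_jw_j^tq\,(b_j-\mu_j)^2}{2(|g|+2d)^2}\ge\frac q4\Big(\frac d{|g|+2d}\Big)^2.$$
There are at least $T/2$ such rounds, and $(1-\lambda)\Pr[G]\ge\frac12$. Since $b_j$ does at least as well as $\mu_j$, any $x$ satisfying the hypothesis of Lemma 11 obeys
$$\frac R{16K}\Big(\frac d{|g|+2d}\Big)^2\le KLCx.$$
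This says $d\le\frac12\kappa\sqrt x\,(|g|+2d)$, and hence
$$d\le\kappa\sqrt x\,|g|.\tag{4}$$
Taking $x=1$ proves (a).

For (b), we now know that $d\le g/8$. On $G$, in every round $t>R$, her weighted bid trails the best rival's by at least $g-d-2e_R\ge g/2$. This holds in either run and for either bid. By Lemma 10(ii) we may take $x=\min\{1,2q/g\}$. Then (4) gives $d\le\kappa\sqrt{2qg}\le\kappa\sqrt{2q}$. □

### B.3. Proofs of Theorems 4 and 5

Call $s_j=\rho_jb_j$ the *score* of bid $b_j$, and let $r_t=2e_t+\min\{Z,1\}$. On the event of Lemma 9, Lemma 10(iii) shows that every auction satisfies
$$s_{a^t}\ge\max_js_j-r_t,\qquad\qquad p^t\rho_{a^t}\ge\operatorname{smax}_js_j-r_t.\tag{5}$$
Since $\mathbb E\min\{Z,1\}=\lambda\ln(1+1/\lambda)$, (2) gives $\sum_t\mathbb Er_t=O(R\log T)$. Rounds without an auction and the failure event add at most $2R+1$ to either regret.

Let $S_1,\dots,S_K$ be justified sets containing the bids. Adding $\mu_j$ to each $S_j$ keeps them justified, so assume $\mu_j\in S_j$. Let
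$$\ell=\inf(\rho_1S_1\cup\rho_2S_2),\qquad h=\sup\bigcup_j\rho_jS_j.$$
The interval $[\ell,h]$ contains $y_1$ and $y_2$. It also contains $\max_{i\ne j}\rho_ib_i$ for every $j$ and every $b_{-j}\in S_{-j}$.

*Proof of Theorem 4.* Let $\Delta=y_1-y_2$ and $\beta=9\lambda+\kappa(h-\ell)$. By Lemma 3(a), all scores from these sets satisfy
$$|s_j-y_j|\le\beta\quad(j=1,2),\qquad\qquad s_j\le y_2+\beta-\tfrac78(y_2-y_j)\quad(j\ge2).$$
The second bound uses $|g|\le h-\ell+y_2-y_j$. It follows that $h-\ell\le\Delta+2\beta$, and so $\beta\le12\lambda+\Delta/6$. For $j\ge2$,
$$s_1-s_j\ge\Delta-2\beta+\tfrac78(y_2-y_j)\ge\tfrac23(y_1-y_j)-24\lambda.$$
By (5), each auction loses welfare at most $36\lambda+\frac32r_t$. Summing over rounds completes the proof. □

*Proof of Theorem 5.* Lemma 3 gives $d\le\delta+\kappa(-g)_+$, where
$$\delta=9\lambda+\kappa\sqrt{2q}+8\kappa e_R\ \text{ if }n=R,\qquad\qquad\delta=9\lambda+\kappa\ \text{ if }n=0.$$
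For $j\in\{1,2\}$, every score from $S_j$ therefore satisfies
$$s_j\ge y_j-\delta-\kappa(y_j-\ell)\ge(1-\kappa)y_2+\kappa\ell-\delta.$$
Taking the infimum gives $\ell\ge y_2-2\delta$. Since $\operatorname{smax}_js_j\ge\ell$, (5) yields $\mathrm{RevReg}\le2T\delta+O(R\log T)$. The theorem follows from
$$T\kappa\sqrt{2q}=8\sqrt{2KLCT},\qquad T\kappa e_R\le24\sqrt{LCT}+16K^2\sqrt L\,T(C/R)^{3/2}.\qquad\square$$

## C. Omitted proofs from Section 4

We first show that a mechanism with low welfare regret cannot collect much more than the second highest score.

**Lemma 12.** *Consider a truthful mechanism and an adversary with budget $C'\ge0$ that changes only clicks and ignores the bids and the play. If $\rho_1>0$ and $\rho_1b_1\ge s:=\max_{i\ne1}\rho_ib_i$, then*
$$\mathbb E\sum_tp^t\rho_{a^t}\le Ts+\Phi(\mathrm{Reg}(C'))+3C'.$$

*Proof.* Against this adversary, truthful bidding is an equilibrium for all values, so its welfare regret is at most $W=\mathrm{Reg}(C')$. At values $(z,b_{-1})$ with $\rho_1z>s$, each round without agent 1 loses at least $\rho_1z-s$. Hence
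$$X_1(z)\ge\rho_1\Big(T-\min\Big\{T,\frac W{\rho_1z-s}\Big\}\Big)-C'.$$
Integrating over $[s/\rho_1,b_1]$ and using (1) gives $u_1(b_1)\ge T(\rho_1b_1-s)-\Phi(W)-C'$. The total expected payment is
$$\sum_j\big(b_jX_j(b_j)-u_j(b_j)\big)\le T\rho_1b_1+C'-u_1(b_1).$$
It differs from $\mathbb E\sum_tp^t\rho_{a^t}$ by at most $C'$. □

### C.1. Proof of Theorem 6

Let $\rho_1=\rho_2=\frac12$ and $\mu_1=1$. Any other agents have value and click-through-rate $0$. Everyone but agent 2 bids truthfully, and $X$ and $u$ refer to agent 2 without corruption.

We first show that $X(\frac34)\ge\frac14$. The probability that agent 2 is never shown does not depend on $\rho_2$. If $\rho_2=1$ and $\mu_2=\frac34$, that event costs at least $T/4$ in welfare. Its probability is therefore at most $4R_0/T\le\frac12$, which gives the bound.

Let $\epsilon=C/T$, $N=\lceil\sqrt{\ln(2T)/\epsilon}\,\rceil$ and $\delta=1/(4N)$. Split $[\frac34,1]$ into $N$ intervals of length $\delta$. Since $X(1)/X(\frac34)\le2T$, one of them, say $[b,\mu]$, satisfies
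$$X(\mu)\le(2T)^{1/N}X(b)\le e^{\epsilon N}X(b).$$

Set $\mu_2=\mu$. If agent 2 bids $b$, the adversary does nothing. Otherwise it sets her income to $0$ in $C$ uniformly random rounds.

Bidding $b$ earns $u(b)+\delta X(b)$. The principal does not see incomes, so any other bid earns at most
$$u((1-\epsilon)\mu)\le u(b)+(\delta-\epsilon\mu)_+X(\mu)\le u(b)+\delta e^{-3\epsilon N}e^{\epsilon N}X(b)<u(b)+\delta X(b).$$
Here we used $\epsilon\mu/\delta\ge3\epsilon N$ and $X(b)>0$. Thus $b$ is her unique best response.

The other agents face no corruption, so this is an equilibrium. Lemma 12 with $C'=0$ gives $\mathrm{RevReg}\ge T\delta/2-\Phi(R_0)$. The bound $N\le2\sqrt{\ln(2T)/\epsilon}$ finishes the proof. □

### C.2. Proof of Theorem 7

Call the uncorrupted environment with all click-through-rates equal to $\frac12$ *fair*.

**Lemma 13.** *Let $C\le n\le T$. Suppose that in the fair environment, for all bids in $[\frac12,1]^K$, a truthful mechanism fills at least $n/2$ of the first $n$ slots in expectation. Then, for a constant $c_K>0$ depending only on $K$,*
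$$\mathrm{Reg}(C)+\Phi(\mathrm{Reg}(C))+3C\ \ge\ \frac{c_K\,TC/n}{1+\sqrt{(R_0/C)\ln(32Kn/C)}}.$$

*Proof.* Define
$$\epsilon=\frac C{4Kn},\qquad B=\frac C{128K^2},\qquad\bar u=R_0\ln\frac8\epsilon,$$
$$M=\Big\lfloor\sqrt{\bar u/B}\Big\rfloor+1,\qquad N=K(2M+1),\qquad\delta=\frac\epsilon{4N}.$$
Let $\Gamma=\{\frac12+k\delta:0\le k<N\}$ and $\bar z=\frac12+\frac\epsilon4$. It suffices to show that the left side is at least $T\delta/2$.

*The instance.* In the fair environment, each profile in $\Gamma^K$ has an *exposed* agent, one who is shown at least $n/(2K)$ times in expectation during the first $n$ rounds. Some agent is exposed on at least a $1/K$ fraction of the profiles. Call her agent 2. Then for some $b_{-2}\in\Gamma^{K-1}$ she is exposed at $2M+1$ bids $z_1<\dots<z_{2M+1}$ in $\Gamma$.

Give the other agents values $b_{-2}$, and set
$$\rho_1=\frac1{2(1-\epsilon)},\qquad\rho_2=\frac12,\qquad\rho_i=\frac{1/2-\epsilon}{1-\epsilon}\quad(i\ge3).$$
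Then $y_1\ge(1+\epsilon)/4$ and $y_i\le\frac14$ for $i\ge3$. So agent 2 is the runner-up at every value in $[\frac12,\bar z]$.

Let $X$ and $u$ be her functions without corruption. The welfare guarantee gives $X(z)\le R_0/(2y_1-z)$ for $z\le\bar z$. Therefore
$$u(\bar z)\le R_0\ln\frac{2y_1}{2y_1-\bar z}\le\bar u.\tag{6}$$

*The disguise and the bribe.* The *disguise* marks each of the first $n$ rounds independently with probability $\epsilon$. In the first $C$ marked rounds, it sets agent 1's click to $0$ and the clicks of agents $i\ge3$ to $1$. Let $X^*$ and $u^*$ be agent 2's functions under the disguise. They also satisfy (1).

If all marked rounds were changed, the principal's view of the first $n$ rounds would have the same law as in the fair environment. By Markov's inequality, there are $C$ or more marks with probability at most $1/(4K)$. Hence, when she bids any $z_k$ under the disguise,
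$$\sum_{t\le n}\Pr[a^t=2\text{ and fewer than }C\text{ marks precede }t]\ge\frac n{2K}-\frac n{4K}=\frac n{4K}.$$

The *bribe* additionally raises her income to $1$ in the corrupted rounds. It uses no further budget and is invisible to the principal. The mark and her click in round $t$ are independent of the event in the last display. So at a value $\mu\le\frac34$ and a bid $z_k$, the bribe is worth at least $(1-\mu)\frac\epsilon2\cdot\frac n{4K}\ge B$.

Below we choose $b$ among the $z_k$ and set $\mu_2=b+\delta\le\bar z$. If she bids $b$, the adversary applies the disguise and the bribe, and she earns at least
$$u^*(b)+\delta X^*(b)+B.\tag{7}$$
Its response to other bids depends on how well she fares under the disguise.

*Case 1: $u^*(z_{2M+1})\ge\bar u$.* Take $b=z_{2M+1}$. After any other bid the adversary does nothing. By (6), she then earns at most $\bar u$, which is less than (7).

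*Case 2: $u^*(z_{2M+1})<\bar u$.* By (1), $M\delta X^*(z_{M+1})<\bar u$. Since $z_k+\delta\le z_{k+1}$ and $X^*$ is nondecreasing,
$$\sum_{k=1}^M\delta\big(X^*(z_k+\delta)-X^*(z_k)\big)\le\delta X^*(z_{M+1})<\frac{\bar u}M.$$
Take $b=z_k$ for a term smaller than $\bar u/M^2<B$. After any other bid the adversary applies the disguise without the bribe. She then earns at most $u^*(b+\delta)\le u^*(b)+\delta X^*(b+\delta)$, which is less than (7).

In both cases $b$ is her unique best response. The other agents face the disguise whatever they bid, so truthful bidding is optimal for them. In this equilibrium, Lemma 12 gives $\mathrm{RevReg}\ge T\delta/2-\Phi(\mathrm{Reg}(C))-3C$. □

*Proof of Theorem 7.* Since $\mathrm{Reg}(C)\ge R_0$, we may assume $R_0\le T/8$. Theorem 6 then gives $\mathrm{Reg}(C)=\widetilde\Omega(R_0+\sqrt{CT})$. As $C\le\sqrt{CT}$, the left side of Lemma 13 is $\widetilde O(\mathrm{Reg}(C))$.

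If the slot is always filled, Lemma 13 applies with $n=C$ and gives $\widetilde\Omega(T\min\{1,\sqrt{C/R_0}\})$.

In general, an empty slot in the fair environment costs at least $\frac14$ in welfare at values in $[\frac12,1]^K$. So at most $4R_0$ slots are empty in expectation. Lemma 13 applies with $n=\max\{C,\lceil8R_0\rceil\}$ and gives $\widetilde\Omega(T\min\{1,(C/R_0)^{3/2}\})$.

Finally, let $R_0=o(T)$ and $C=n=\lceil8R_0\rceil+1$. The right side of Lemma 13 is $\Omega(T)$. If $\mathrm{Reg}(C)$ were $o(T)$ along a subsequence, the left side would be $o(T)$ along it, a contradiction. □

## D. Omitted proof from Section 5

*Proof of Theorem 8, lower bound.* We may assume that $T\ge16$ and $R_0\le T/16$. Since $\mathrm{Reg}$ is nondecreasing, we may also assume $C\le\max\{1,R_0\}$.

Let $\rho_1=\rho_2=1$ and $\mu_1=\frac12$. Any other agents have value and click-through-rate $0$. Let $X_t$ and $u_t$ be agent 2's functions for round $t$ when the others bid truthfully. The welfare guarantee gives
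$$\sum_tX_t(\tfrac14)\le4R_0,\qquad\qquad\sum_t\big(1-X_t(\tfrac34)\big)\le4R_0\le T/4.$$

Let $A$ be the first $\lfloor T/2\rfloor$ rounds. By the second bound, some set $F$ of $C$ later rounds has $\sum_{t\in F}X_t(\frac34)\ge C/2$. Let $N=\lfloor\sqrt{8R_0/C}\rfloor+1$ and $\delta=1/(4N)$. By the first bound, some interval $[b,\mu]\subseteq[0,\frac14]$ of length $\delta$ satisfies
$$\delta\sum_{t\in A}\big(X_t(\mu)-X_t(b)\big)\le R_0/N^2<C/8.$$

Set $\mu_2=\mu$. If agent 2 bids $b$ throughout $A$, the adversary raises her income to $1$ on $F$. Otherwise it does nothing. By the last display, complying costs her less than $C/8$. By bidding $1$ on $F$, she then gains
$$\sum_{t\in F}\big(u_t(1)-u_t(\mu)\big)\ge\tfrac14\sum_{t\in F}X_t(\tfrac34)\ge C/8.$$
So bidding $b$ on $A$, $1$ on $F$ and $\mu$ elsewhere is a best response, and it is strictly better than truthful bidding. With the others truthful, this is an equilibrium.

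Because (1) holds round by round, the proof of Lemma 12 with $C'=0$ applies to any set of rounds with constant bids, with the size of the set replacing $T$ in the term $Ts$. Apply it to $A$ and to the rounds outside $A\cup F$. This gives
$$\mathrm{RevReg}\ge|A|\delta-2\Phi(R_0)-C.$$
The bound follows from $\mathrm{Reg}(C)\ge R_0\ge C-1$.

*Upper bound.* The proof of Lemma 2 applies to each round, so the mechanism is memoryless truthful. If $\kappa>\frac18$, the regret bound is trivial. Otherwise fix an equilibrium and let $d_j^t=\rho_j|b_j^t-\mu_j|$.

The proof of Lemma 11 does not use that bids are constant, so the lemma holds with $x=1$. Suppose that $d_j^t\ge2e_t$. On $G$ we have $w_j^t\ge\rho_j/2$, and the density in Lemma 10(i) is at least $w_j^tq/2$ on $(0,1]$. By (3), the misreport in that round costs at least $q(d_j^t)^2/8$.

Over these rounds, Lemma 11 gives $\sum(d_j^t)^2\le16KLC/q=\kappa^2T/4$. By Cauchy–Schwarz,
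$$\sum_td_j^t\le2\sum_te_t+\kappa T/2.$$
By (5), an auction adds at most $r_t+2\max_jd_j^t$ to either regret. Both regrets are therefore $O(KR\log T+K\kappa T)$. □

## E. Auxiliary lemma

**Lemma 14 (Bernstein's inequality).** *If $Y$ is a sum of independent $[0,1]$-valued random variables and $\operatorname{Var}Y\le v$, then for every $a>0$,*
$$\Pr[|Y-\mathbb EY|\ge a]\le2\exp\Big(-\frac{a^2}{2v+2a/3}\Big).$$
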